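# Which Levels of Expressivity Survive Differential Privacy? A Dichotomy for Graph Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which levels of homomorphism expressivity an edge-private graph embedding can retain. An embedding is released once and then reused, so we measure its worst error over all edit-stable functions of the homomorphism densities of a pattern class. For every class closed under minors and under gluing at a node, we prove that this error can tend to zero if and only if the 2-connected components of the patterns have bounded size. In that case, noisy homomorphism densities suffice. In every other case, all differentially private embeddings have constant error, although each task on its own can be answered with error $O(n^{-2})$ on $n$-node graphs. The impossibility result applies to spectral invariant GNNs, to the higher-order Weisfeiler-Leman tests, and even to cactus patterns. The positive result applies to classes of arbitrarily large treewidth.

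## 1 Introduction

We ask when privacy forces a graph representation to give up expressive power. Anonymous (2026) began the formal study of this question. They release homomorphism densities with additive noise and show that the result is private and expressive *in expectation*, for any pattern class $\mathcal F$. Their bound on the noise grows with the number of edges in the patterns, which suggests that denser classes are harder to make private.

That analysis leaves open whether the trade-off is inherent. It bounds the noise of one mechanism from above, so a different mechanism might avoid the cost. Moreover, an analyst sees a single sample of the embedding, and not its expectation.

We therefore ask what can be computed from one release. A *task* is a function of the $\mathcal F$-densities that is Lipschitz in the normalized edit distance. It may depend on infinitely many patterns, and it need not be continuous in their densities. Each task can be answered privately with negligible error if it is known in advance. An expressive embedding should support all tasks without knowing which one will be asked. Whether this is possible depends on the *blocks* of the patterns, that is, their bridges and maximal 2-connected subgraphs.

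**Main contributions.**

- **(i)** If the blocks have bounded size, we show that every task is continuous in the cut distance. Noisy homomorphism densities then support all tasks with vanishing error.
- **(ii)** We identify two classes of treewidth two for which every $(\epsilon,\delta)$-private embedding has constant error. This holds for all fixed $\epsilon$ and $\delta<1$, regardless of dimension and running time.
- **(iii)** We show that these two classes are the only obstructions among classes closed under minors and gluing. In particular, neither edge count nor treewidth decides whether a class is compatible with privacy.

## 2 Related Work

Homomorphism counts characterize the Weisfeiler-Leman (WL) hierarchy (Dvořák, 2010; Dell et al., 2018). They also describe the power of many graph neural networks (GNNs), including message-passing networks (MPNNs) and their extensions (Barceló et al., 2021; Zhang et al., 2024; Paolino et al., 2024; Gai et al., 2025). The closest work to ours is Anonymous (2026), from which we take the question, the privacy model and the noisy density embedding. Xiang et al. (2024) prove a utility barrier for private node embeddings, and Boedihardjo et al. (2024) relate private accuracy to metric entropy. Neither compares levels of expressivity. Outside privacy, Zhang et al. (2026) give margin conditions for expressivity under noise, while Dahan et al. (2026) and Pikhurko & Verbitsky (2026) study the edit distance between WL-equivalent graphs.

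Our proofs draw on several earlier ideas. Invariant $\sigma$-algebras of graphons come from Grebík & Rocha (2022). Comparing graphs through doubly stochastic matrices follows Tinhofer (1986) and Böker (2021). Regularizing degrees, which corresponds to tree patterns, is studied by Hladký & Hng (2023) and Garbe & Hladký (2024). We need exact regularity for all small blocks at once, and obtain it by a Jacobian argument in the spirit of Erdős et al. (1979). The lower bound uses the expanders of Kassabov (2007) and the soft covering method (Wyner, 1975; Han & Verdú, 1993).

## 3 Preliminaries

This section fixes our notions of expressivity and privacy. Appendix A states the published results that we use.

### 3.1 Graph theory and expressivity

A *graphon* is a symmetric measurable function $W:\Omega^2\to[0,1]$ on an atomless standard probability space. We identify an $n$-node graph with the graphon that is constant on the squares of an $n\times n$ grid. The density of a simple graph $F$, called a *pattern*, is
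$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\,dx .$$
We write $W\equiv_{\mathcal F}W'$ if the densities of all $F\in\mathcal F$ agree. The cut norm is $\|R\|_\square=\sup_{B,B'}|\int_{B\times B'}R|$. The cut distance $\delta_\square$ is the infimum of $\|W-W'\|_\square$ over measure-preserving relabelings. To *glue* two patterns is to identify a node of one with a node of the other.

**Definition 3.1 (Task).** An *$\mathcal F$-task* is a real function $f$ on graphons that is constant on $\equiv_{\mathcal F}$-classes and satisfies $|f(W)-f(W')|\le\|W-W'\|_1$.

For example, $t(F,\cdot)/e(F)$ is a task for each $F\in\mathcal F$ with $e(F)\geq1$ edges.

**Definition 3.2 (Task distance).** Consider finite chains of graphons from $W$ to $W'$. Each step is either an *edit*, which costs the $L^1$ distance between its endpoints, or a free *jump* to an $\equiv_{\mathcal F}$-equivalent graphon. We let $d_{\mathcal F}(W,W')$ be the infimum of the total cost.

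Every task is 1-Lipschitz for $d_{\mathcal F}$. Conversely, the $d_{\mathcal F}$-distance to any fixed nonempty set is a task.

**Definition 3.3 (Error).** The *$\mathcal F$-error* of a randomized embedding $\mathcal M$ of $n$-node graphs is
$$\operatorname{err}_{\mathcal F}(\mathcal M)=\sup_{f}\ \inf_{\psi}\ \max_{G}\ \mathbb E\,|\psi(\mathcal M(G))-f(G)| ,$$
where $f$ ranges over $\mathcal F$-tasks and $\psi$ over measurable readouts.

A deterministic embedding has error zero exactly when it separates all $n$-node graphs that $\mathcal F$ separates. The error is thus a quantitative form of the usual notion of expressivity. A constant embedding has error at most one.

### 3.2 Differential privacy

An embedding $\mathcal M$ is *$(\epsilon,\delta)$-differentially private* (DP) if
$$\Pr[\mathcal M(G)\in B]\le e^\epsilon\Pr[\mathcal M(G')\in B]+\delta$$
for all events $B$ and all $G,G'$ that differ in one edge. Throughout, $\epsilon>0$ and $0\le\delta<1$ are fixed and $n\to\infty$. A task has sensitivity at most $2/n^2$, so the Laplace mechanism (Dwork et al., 2006) answers it with expected error $2/(\epsilon n^2)$.

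## 4 Expressivity-Privacy Dichotomy

We first treat classes with bounded blocks, then present the obstructions, and finally combine the two results. All proofs are in Appendix B.

### 4.1 Expressivity that survives privacy

Let $\mathcal B_b$ be the class of graphs whose blocks have at most $b$ nodes. The number of blocks is unrestricted, so $\mathcal B_2$ consists of all forests. The classical counting lemma says that each density is continuous in the cut distance. Our first theorem extends this continuity to all $\mathcal B_b$-tasks.

**Theorem 4.1 (Counting lemma for tasks).** *Let $\mathcal F\subseteq\mathcal B_b$. If $\delta_\square(W_k,W)\to0$, then $d_{\mathcal F}(W_k,W)\to0$.*

The difficulty is that a task need only respect *exact* equality of infinitely many densities. We edit two nearby graphons until this equality holds. To make room for the correction, we add a weak perturbation whose symmetry prevents it from distinguishing any points.

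List $\mathcal F$ as $F_1,F_2,\dots$, with repetitions if it is finite. Let $d_n\le\sqrt n$ be the largest index with $e_n:=\sum_{i\le d_n}e(F_i)\le\sqrt n$. The *noisy density embedding* $\tilde{\boldsymbol t}_n$ adds independent Laplace noise of scale $2e_n/(\epsilon n^2)$ to the first $d_n$ densities. It is $(\epsilon,0)$-DP.

**Proposition 4.2.** *If every $\mathcal F$-task is continuous in the cut distance, then $\operatorname{err}_{\mathcal F}(\tilde{\boldsymbol t}_n)\to0$. In particular, this holds whenever $\mathcal F\subseteq\mathcal B_b$.*

### 4.2 Expressivity that privacy rules out

**Definition 4.3 (Obstructions).** Start with a tree, and either keep each edge $uv$ or replace it by a gadget with new internal nodes. In the class $\mathcal O_{\rm cyc}$, a gadget consists of two internally disjoint $u$–$v$ paths, each of length at least two. In the class $\mathcal O_{\rm bip}$, a gadget is a copy of $K_{2,t}$, for any $t\ge1$, in which $\{u,v\}$ is one side.

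Both classes retain a quadratic number of individual edges in a stable way.

**Theorem 4.4.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\mathcal F$ contains $\mathcal O_{\rm cyc}$ or $\mathcal O_{\rm bip}$, and that $n$ is large. Then there are an $n$-node graph and $N\ge c_0n^2$ node pairs such that the graphs $G_x$, obtained by setting these pairs according to $x\in\{0,1\}^N$, satisfy*
$$d_{\mathcal F}(G_x,G_y)\ge c_0\,\frac{|x-y|_1}{n^2}\qquad\text{for all }x,y .$$

To prove this, we hide an expander in the common neighborhoods of a dense graph. Either obstruction detects the expander after any small constant fraction of edits, and can use it to identify almost all nodes.

**Proposition 4.5.** *If $\mathcal F$ contains $\mathcal O_{\rm cyc}$ or $\mathcal O_{\rm bip}$, then for large $n$ every $(\epsilon,\delta)$-DP embedding satisfies $\operatorname{err}_{\mathcal F}(\mathcal M)\ge c(\epsilon,\delta)>0$.*

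### 4.3 Characterizing private and expressive representations

Closure under gluing is natural for message passing, where the node features computed by one layer are the input to the next.

**Theorem 4.6 (Dichotomy).** *Let $\mathcal F$ be closed under minors and gluing. The following are equivalent.*

1. *The blocks of the patterns in $\mathcal F$ have bounded size.*
2. *Every $\mathcal F$-task is continuous in the cut distance.*
3. *The noisy density embedding satisfies $\operatorname{err}_{\mathcal F}(\tilde{\boldsymbol t}_n)\to0$.*
4. *Some $(\epsilon,\delta)$-DP embeddings $\mathcal M_n$ satisfy $\liminf_n\operatorname{err}_{\mathcal F}(\mathcal M_n)=0$.*
5. *The class $\mathcal F$ contains neither $\mathcal O_{\rm cyc}$ nor $\mathcal O_{\rm bip}$.*

For these classes, noisy densities therefore achieve vanishing error whenever any private embedding does. Propositions 4.2 and 4.5 need no closure assumption, and they give Table 1.

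*Table 1: Optimal private error for some pattern classes. The parameters $r,b,k$ are fixed.*

| Pattern class | Associated model | Edge bound on $m$ nodes | Error |
|---|---|---|---|
| Trees | MPNNs | $m-1$ | $o(1)$ |
| Fan-cacti with cycles of length $\le r+2$ | $r$-$\ell$MPNNs | $2m-3$ | $o(1)$ |
| $\mathcal B_b$ | MPNNs with local pattern counts | $b(m-1)/2$ | $o(1)$ |
| All cacti | | $3(m-1)/2$ | $\Theta(1)$ |
| Parallel trees | Spectral invariant GNNs | $2m-3$ | $\Theta(1)$ |
| Treewidth $\le k$, $k\ge2$ | $k$-FGNNs ($k$-WL) | $km$ | $\Theta(1)$ |

Cacti are sparse and have treewidth two, yet no private embedding retains their power. The class $\mathcal B_b$ has treewidth $b-1$ and much denser patterns, yet its power can be retained.

## 5 Conclusion

We have shown that the tension between expressivity and privacy is inherent, and located its boundary for classes closed under minors and gluing. Arbitrarily deep message passing over bounded substructures is compatible with privacy. Message passing over unbounded 2-connected substructures is not.

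**Limitations.** Theorem 4.1 gives no rate. It also uses that tasks, like densities, are defined on all graphons, whereas the lower bound holds a fortiori for tasks defined only on $n$-node graphs. Our normalization is suited to dense graphs, and our hard task is found by a probabilistic argument.

**Future work.** It remains to find the rates for $\mathcal B_b$ and to classify pattern classes that are not closed under gluing.

## References

Anonymous. On the trade-off between expressivity and privacy in graph representation learning. Manuscript under review, 2026.

P. Barceló, F. Geerts, J. Reutter, M. Ryschkov. Graph neural networks with local graph parameters. *NeurIPS*, 2021.

M. Boedihardjo, T. Strohmer, R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

J. Böker. Graph similarity and homomorphism densities. *ICALP*, 2021.

A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.

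H. Dell, M. Grohe, G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.

C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

P. Erdős, L. Lovász, J. Spencer. Strong independence of graphcopy functions. In *Graph Theory and Related Topics*, 1979.

J. Gai, Y. Du, B. Zhang, H. Maron, L. Wang. Homomorphism expressivity of spectral invariant graph neural networks. *ICLR*, 2025.

F. Garbe, J. Hladký. A tower lower bound for the degree relaxation of the regularity lemma. arXiv:2410.05023, 2024.

J. Grebík, I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 2022.

T. S. Han, S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

J. Hladký, E. K. Hng. Approximating fractionally isomorphic graphons. *European J. Combin.*, 2023.

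M. Kassabov. Universal lattices and unbounded rank expanders. *Invent. Math.*, 2007.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

R. Paolino, S. Maskey, P. Welke, G. Kutyniok. Weisfeiler and Leman go loopy. *NeurIPS*, 2024.

O. Pikhurko, O. Verbitsky. Edit distance and domination within Weisfeiler-Leman classes. arXiv:2612.11574, 2026.

G. Tinhofer. Graph isomorphism and theorems of Birkhoff type. *Computing*, 1986.

A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

Z. Xiang, T. Wang, D. Wang. Preserving node-level privacy in graph neural networks. *IEEE S&P*, 2024.

B. Zhang, J. Gai, Y. Du, Q. Ye, D. He, L. Wang. Beyond Weisfeiler-Lehman: A quantitative framework for GNN expressiveness. *ICLR*, 2024.

N. Zhang, M. Cucuringu, X. Dong. Noisy isomorphism: Robust expressivity of graph neural networks. arXiv:2612.10158, 2026.

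## A Additional Preliminaries

For a kernel $M$, let $T_Mh(x)=\int M(x,y)h(y)\,dy$. For a finite vector or matrix, $|\cdot|_1$ is the sum of the absolute values of its entries. We ignore null sets.

**Fact A.1** (Lovász, 2012, Chapters 8–10). The space of graphons is compact in $\delta_\square$, and every $t(F,\cdot)$ is continuous on it. Moreover, $\|T_Rh\|_1\le4\|R\|_\square\|h\|_\infty$.

**Fact A.2** (cf. Lovász, 2012, Chapter 5). For finitely many pairwise non-isomorphic connected rooted node-colored graphs $(J,u)$, there is a finite node-colored graph $H$ for which the vectors $(\hom((J,u),(H,a)))_{a\in V(H)}$ are linearly independent. Here homomorphisms preserve colors and roots.

Indeed, consider all connected rooted colored graphs up to the largest order involved. Their homomorphism matrix is invertible by the usual triangular factorization into surjections and injections. Take $H$ to be their disjoint union.

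**Fact A.3** (Kassabov, 2007). There is a constant $s$ such that the groups $\mathrm{SL}_d(\mathbb F_2)$, $d\ge3$, have generators $g_1=I,g_2,\dots,g_s$ whose Cayley graphs form an expander family.

Expansion passes to every transitive action. Applying it to the level sets of a function $\varphi$ on such an action gives, for a median $a$ of $\varphi$ and an absolute constant $C$,
$$|\varphi-a|_1\le C\sum_j|\varphi\circ g_j-\varphi|_1 .\tag{1}$$
We use the action on ordered pairs of distinct nonzero vectors. It is transitive because such pairs are linearly independent over $\mathbb F_2$.

**Fact A.4** (Diestel, 2017, Section 9.4). For every $r\geq3$, every sufficiently large 2-connected graph has $C_r$ or $K_{2,r}$ as a minor.

## B Missing Proofs

### B.1 Bounded blocks

Fix $b$ and a number $K$ of colors. Let $\mathcal J$ be the set of isomorphism classes of rooted colored graphs $(J,u)$, where $J$ is an edge or a 2-connected graph on at most $b$ nodes. The coloring $c:V(J)\to[K]$ need not be proper.

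Let $\Xi$ be a finite set with a transitive group action. A function on $\Xi^2$ is *invariant* if the diagonal action preserves it. Let $\mathcal P$ be the space of tuples $p=(p_j)_{j\in[K]}$ of invariant functions. Let $\mathcal Z$ be the space of families $z=(z_{ij})_{i,j\in[K]}$ of invariant functions with $z_{ij}(g,g')=z_{ji}(g',g)$. For $z\in\mathcal Z$, define a linear functional on $\mathcal P$ by
$$D_{J,u}[p]=\sum_{w:\,uw\in E(J)}\mathbb E\Big[p_{c(w)}(g_u,g_w)\prod_{vv'\in E(J)\setminus\{uw\}}z_{c(v)c(v')}(g_v,g_{v'})\Big],$$
where the $g_v$ are independent and uniform in $\Xi$. By transitivity, conditioning on any one $g_v$ does not change the expectation.

**Lemma B.1.** *One can choose $\Xi$ so that the following holds for a dense set of $z\in\mathcal Z$. For each color $i$, the functionals $D_{J,u}$ with $(J,u)\in\mathcal J$ and $c(u)=i$ are linearly independent.*

*Proof.* Independence is witnessed by minors that are polynomials in $z$. It therefore suffices to find one such $z$.

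Take $H$ from Fact A.2, and regard its nodes as distinct elements of $\mathbb F_q$ for a large prime $q$. Let $\Xi$ be the group of affine bijections of $\mathbb F_q$, acting on itself by left composition. For uniform $g\in\Xi$, the value $g(a)$ is uniform. For $a\ne a'$, the pair $(g(a),g(a'))$ is uniform among pairs of distinct elements. Put
$$p^a_j(g,g')=\sum_{a':\ aa'\in E(H),\ c(a')=j}\mathbf 1[g(a)=g'(a')],\qquad z_{ij}=\sum_{a:\ c(a)=i}p^a_j .$$

Expand $D_{J,u}[p^a]$ for a node $a$ of color $c(u)$, and let $v=|V(J)|$. Each term assigns a node of $H$ to each end of each edge of $J$. There are two cases.

- All ends at the same node of $J$ receive the same node of $H$. The assignment is then a homomorphism $(J,u)\to(H,a)$, and its constraints hold with probability $q^{1-v}$.
- Some node $w$ receives two different nodes of $H$. Then $J$ is 2-connected, so $J-w$ has a spanning tree. The constraints on this tree hold with probability $q^{2-v}$. Given all other variables, those at $w$ hold with probability at most $1/(q(q-1))$.

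The number of terms does not depend on $q$. Hence
$$q^{v-1}D_{J,u}[p^a]=\deg_J(u)\,\hom((J,u),(H,a))+O(1/q),$$
and Fact A.2 gives independence for large $q$. ∎

**Lemma B.2 (Exact correction).** *Let $U$ be a step graphon whose steps $\Omega_1,\dots,\Omega_K$ have equal measure. Suppose that $U$ and the graphons $W_k$ take values in $[\alpha,1-\alpha]$, where $\alpha>0$, and that $\|W_k-U\|_\square\to0$. Then $\limsup_k d_{\mathcal B_b}(W_k,U)\le2\alpha$.*

*Proof.* **Cleaning rows.** Let $R=W_k-U$. The points $\omega$ with $\max_j|\int_{\Omega_j}R(\omega,\cdot)|>\|R\|_\square^{1/2}$ have measure at most $2K\|R\|_\square^{1/2}$. Set their rows and columns in $R$ to zero. This edit costs $o(1)$ and keeps $U+R$ in $[\alpha,1-\alpha]$. Afterwards,
$$\eta:=\max\Big\{\|R\|_\square,\ \sup_{\omega,j}\Big|\int_{\Omega_j}R(\omega,\cdot)\Big|\Big\}\to0 .$$

**The equations.** We lift $U$ and $R$ to $\Omega\times\Xi$, which changes no densities. Let $i(\omega)$ be the index of the step containing $\omega$. Choose $z$ as in Lemma B.1 with $|z_{ij}-U_{ij}|\le\alpha/2$ everywhere, and set
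$$Z((\omega,g),(\omega',g'))=z_{i(\omega)i(\omega')}(g,g').$$
Constants $C$ below may depend on $b,K,\Xi,z$, but not on $k$. For $p\in L^\infty(\Omega;\mathcal P)$, define the symmetric kernel
$$Y_p=Z+R+p(\omega)_{i(\omega')}(g,g')+p(\omega')_{i(\omega)}(g',g).$$

For a kernel $Y$, let $s_{J,u}(Y)$ be the following function of $x_u\in\Omega_{c(u)}\times\Xi$. It is the mean of $\prod_{vv'\in E(J)}Y(x_v,x_{v'})$ when the other points $x_v$ are independent and uniform in $\Omega_{c(v)}\times\Xi$. By invariance, $s_{J,u}(Y_p)$ depends only on the coordinate $\omega$, and $s_{J,u}(Z)$ is constant. We will solve
$$\Phi_R(p):=\big(s_{J,u}(Y_p)-s_{J,u}(Z)\big)_{(J,u)\in\mathcal J}=0 .$$
The map $\Phi_R$ is a polynomial in $p$. It takes values in the Banach space $\mathcal Y$ of bounded families $y=(y_{J,u})$ whose means $\bar y_J$ do not depend on the choice of root.

**Linearization.** Let $L$ be the derivative of $\Phi_0$ at $0$, and let $\bar p_i$ be the mean of $p$ on $\Omega_i$. Grouping terms by the node at which $p$ is evaluated gives
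$$(Lp)_{J,u}(\omega)=D_{J,u}[p(\omega)]+\sum_{w\ne u}D_{J,w}[\bar p_{c(w)}].$$
Given $y\in\mathcal Y$, Lemma B.1 lets us choose $p(\omega)$, by one fixed linear map for each color, so that
$$D_{J,u}[p(\omega)]=y_{J,u}(\omega)-\bar y_J+\bar y_J/|V(J)|$$
whenever $c(u)=i(\omega)$. Then $D_{J,w}[\bar p_{c(w)}]=\bar y_J/|V(J)|$ for all $w$, so $Lp=y$. This defines a right inverse $Q$ of $L$ that is bounded in both $L^1$ and $L^\infty$.

**Error estimates.** Let $L_R$ be the derivative of $\Phi_R$ at $0$. We claim that $\|\Phi_R(0)\|_\infty\le C\eta$ and
$$\|(L_R-L)p\|_1\le C\eta\|p\|_\infty,\qquad\|(L_R-L)p\|_\infty\le C\eta\|p\|_\infty+C\|p\|_1 .\tag{2}$$

Fix the $\Xi$-coordinates and expand the products. Up to a bounded factor, each term integrates a product of $R$ over a nonempty set of edges. In (2), it also contains one coordinate of $p$ at one node.

If some $R$-edge avoids the root, fix all variables except its endpoints. Since $J$ is simple, Fact A.1 bounds the term pointwise by $C\eta$, or by $C\eta\|p\|_\infty$ in (2). Otherwise the $R$-edges form a star at the root. If some leaf does not carry $p$, integrating over that leaf gives the same bound. The remaining terms have the form $\int_{\Omega_j}R(\omega,\omega')p(\omega')\,d\omega'$. These have $L^1$ norm at most $C\eta\|p\|_\infty$ and supremum at most $C\|p\|_1$. This proves the claim.

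**Contraction.** Equip $\mathcal Y$ with the equivalent norm $\|y\|_*=\|y\|_1+\rho\|y\|_\infty$, for a small $\rho>0$. Consider $\Psi(y)=y-\Phi_R(Qy)$ on the ball $\|y\|_*\le\rho^3$, where $\|y\|_\infty\le\rho^2$.

On this ball, the derivative of $\Phi_R$ at $Qy$ differs from $L_R$ by at most $C\rho^2$ as an operator on $L^\infty$. Together with (2), this bounds the Lipschitz constant of $\Psi$ in $\|\cdot\|_*$ by $C(\rho+\eta/\rho)$. Also $\|\Psi(0)\|_*\le C\eta$. For small $\rho$ and $\eta\le\rho^4$, the map $\Psi$ is therefore a contraction of the ball into itself. Its fixed point gives $p=Qy$ with $\Phi_R(p)=0$ and $\|p\|_\infty\le C\rho^2\le\alpha/4$.

**Conclusion.** The kernel $Y_p$ is within $\alpha$ of $U+R$ everywhere, so it is a graphon. Its functions $s_{J,u}$ are the same constants as those of $Z$.

For $F\in\mathcal B_b$, condition on the steps containing the nodes of $F$, and integrate out one leaf block at a time. The result is a product of these constants. Thus $Y_p\equiv_{\mathcal B_b}Z$. The chain $W_k,\ U+R,\ Y_p,\ Z,\ U$ costs at most $3\alpha/2+o(1)$. ∎

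*Proof of Theorem 4.1.* Since $d_{\mathcal F}\le d_{\mathcal B_b}$, we may take $\mathcal F=\mathcal B_b$. Relabel so that $\|W_k-W\|_\square\to0$. Given $0<\alpha<1/2$, choose a step graphon $U$ with equal steps and $\|U-W\|_1\le\alpha$. Following a standard construction (Lovász, 2012, Chapter 8), put
$$W_k'=\begin{cases}W_k\,U/W&\text{where }U<W,\\ 1-(1-W_k)(1-U)/(1-W)&\text{where }U>W,\\ W_k&\text{elsewhere.}\end{cases}$$

Then $W_k'-U=a\,(W_k-W)$ for a fixed function $0\le a\le1$. Approximating $a$ in $L^1$ by step functions shows that $\|W_k'-U\|_\square\to0$. Likewise, $|W_k'-W_k|$ is pointwise affine in $W_k$ with fixed bounded coefficients, so its integral tends to $\|U-W\|_1$.

Apply $x\mapsto\alpha+(1-2\alpha)x$ to $W_k'$ and $U$, at a cost of at most $\alpha$ each. Lemma B.2 now gives $\limsup_k d_{\mathcal F}(W_k,W)\le6\alpha$. Let $\alpha\to0$. ∎

*Proof of Proposition 4.2.* Each $d_{\mathcal F}(W,\cdot)$ is a task, so $d_{\mathcal F}$ is jointly continuous in the cut distance by the triangle inequality. For every $\gamma>0$ there is then a $d$ such that
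$$\max_{i\le d}|t(F_i,W)-t(F_i,W')|\le1/d\quad\Longrightarrow\quad d_{\mathcal F}(W,W')\le\gamma .$$
Otherwise, Fact A.1 would give a limit pair with $W\equiv_{\mathcal F}W'$ and $d_{\mathcal F}(W,W')\ge\gamma$, which is impossible.

Let $\hat G$ be an $n$-node graph whose first $d_n$ densities are closest to $\tilde{\boldsymbol t}_n(G)$ in the maximum norm. They differ from those of $G$ by at most twice the largest noise magnitude, whose expectation is $O(1/n)$. Since $d_n\to\infty$ and $d_{\mathcal F}\le1$, we get $\max_G\mathbb E\,d_{\mathcal F}(\hat G,G)\to0$. For the task $f$, use the readout $f(\hat G)$. The final assertion follows from Theorem 4.1. ∎

### B.2 The two obstructions

Fix $\mathcal O\in\{\mathcal O_{\rm cyc},\mathcal O_{\rm bip}\}$. Implied constants in this subsection are absolute.

**The template.** Take $g_1,\dots,g_s$ from Fact A.3 for a large $d$, and let $m=2^d-1$. The node set $V$ consists of layers $0,1,\dots,2s$, each a copy of $\mathbb F_2^d\setminus\{0\}$. Put $\nu=|V|$. Split layer $0$ into two parts, one of size $\lfloor m/4\rfloor$. These two parts and the other layers are the *types*.

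We *link* layer $0$ to all other layers, and layer $j$ to layer $2s+1-j$ for $1\le j\le s$. Define a symmetric matrix $S$ by
$$S(v,u)=\begin{cases}(-1)^{\langle v,u\rangle}&v\text{ in layer }0,\ u\text{ in another layer},\\(-1)^{\langle v,g_ju\rangle}&v\text{ in layer }j\in[s],\ u\text{ in layer }2s+1-j,\end{cases}$$
with $S=0$ on unlinked pairs of layers. Let $\bar A$ equal $1/2$ on linked pairs. Let it equal $1$ on pairs of layers $a,a'\ge1$ with $a+a'>2s+1$, and within each part of layer $0$. Let it be zero elsewhere. The template is the $0/1$ matrix $A=\bar A+S/2$, with loops allowed. It has three properties.

- **(T1)** The degree is $am+O(1)$ in layer $a\ge1$. It is $(s+\frac14)m+O(1)$ and $(s+\frac34)m+O(1)$ in the two parts of layer $0$. Degrees are constant on types, and $\bar A$ is constant on pairs of types.
- **(T2)** Distinct rows of $A$ differ in at least $\lambda\nu$ positions, where $\lambda=1/(5(2s+1))$. For different types this follows from (T1). Within a layer, two rows differ on at least half of a linked layer.
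- **(T3)** Entrywise, $S^2=m(P+\Delta)+O(1)$. Here $\Delta$ is diagonal with entries $2$ or $2s$. The matrix $P$ is zero within layers and is a permutation matrix between any two distinct layers. Between nonzero layers this permutation is the identity, and from layer $2s+1-j$ to layer $0$ it is $u\mapsto g_ju$.

Property (T3) follows from character orthogonality, because any two distinct layers have exactly one common linked layer. It implies $\|S\|_{\rm op}=O(\sqrt m)$.

For $\ell:\Omega\to V$ and a matrix $B$ on $V$, write $B^\ell(x,y)=B(\ell(x),\ell(y))$. A *$c$-alignment* of $W$ is a map $\ell$ whose fibers have measure $1/\nu$ and that satisfies $\|W-A^\ell\|_1\le c$. Let $\mathbf 1_\ell:\Omega\to\mathbb R^V$ be the vector of indicators of its fibers.

**Rooted densities.** Root the patterns of $\mathcal O$ at nodes of their underlying trees. A *rooted density* is the function on $\Omega$ obtained by not integrating over the root. Let $\mathcal C$ be the $\sigma$-algebra generated by the rooted densities of $W$, and let $E$ be conditional expectation onto $\mathcal C$.

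Call a bounded kernel $M$ *admissible* if $T_M$ preserves $L^2(\mathcal C)$. If $M$ is also symmetric, then $T_M$ commutes with $E$. Admissibility is preserved by linear combinations, by bounded pointwise limits, and by multiplication with $a(x)a'(y)$ for bounded $\mathcal C$-measurable $a,a'$.

**Lemma B.3.** *The kernel $W$ is admissible, and so is the density of each gadget as a function of its two endpoints. If $W\equiv_{\mathcal O}W'$, there is a bijection between their bounded $\mathcal C$-measurable functions that preserves joint distributions and intertwines $T_W$ with $T_{W'}$.*

*Proof.* Gluing at the root multiplies rooted densities. Their span is therefore an algebra containing the constants, and is dense in $L^2(\mathcal C)$. Applying $T_W$ or a gadget operator to a rooted density attaches a new root, which gives another rooted density. This proves admissibility.

The joint moments of the rooted densities are densities of patterns in $\mathcal O$. Hence the vectors $\tau_W,\tau_{W'}$ of all rooted densities have the same distribution. The map $h\circ\tau_W\mapsto h\circ\tau_{W'}$ intertwines the operators for polynomial $h$, and by density for all bounded measurable $h$. ∎

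Let $\Gamma=P+\Delta^2$ if $\mathcal O=\mathcal O_{\rm cyc}$, and let $\Gamma=P+I$ otherwise.

**Lemma B.4.** *For every $\beta>0$ there is a $c>0$ such that, for large $d$, every graphon $W$ has a symmetric admissible kernel $M$ with $\|M-\nu\Gamma^\ell\|_1\le\beta$ for all $c$-alignments $\ell$ of $W$.*

*Proof for $\mathcal O_{\rm cyc}$.* Put $T=(2\nu/\sqrt m)T_W$. For small $\rho>0$, let
$$h(x)=\frac{x^2}{1+\rho^2x^2}=\rho^{-2}\Big(1-\operatorname{Re}\frac1{1-i\rho x}\Big).$$
Let $B$ be the kernel of $h(T)$, and set $M(x,y)=B(x,y)^2/\nu$.

Up to a scalar, $B(x,y)$ equals $\langle W(x,\cdot),(I+\rho^2T^2)^{-1}W(y,\cdot)\rangle$. Approximating the inverse by polynomials in $T$ shows that $B$ is a uniform limit of linear combinations of the kernels of $T_W^j$, $j\ge2$. The pointwise product of two such kernels is the density of a gadget. Thus $M$ is admissible.

For self-adjoint $T',T''$, the resolvent identity gives two bounds in the Hilbert–Schmidt norm:
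$$\|h(T')-h(T'')\|_{\rm HS}\le\min\Big\{\rho^{-1}\|T'-T''\|_{\rm HS},\ 2\rho^{-2}\sqrt{\operatorname{rank}(T'-T'')}\Big\}.$$
Let matrices on $V$ act on functions that are constant on the fibers of $\ell$, and as zero on the orthogonal complement. A matrix $B'$ then has kernel $\nu(B')^\ell$.

We have $\|T-2A/\sqrt m\|_{\rm HS}=O(\sqrt{cm})$. The matrix $2A-S$ has bounded rank by (T1). Since $\|S\|_{\rm op}=O(\sqrt m)$, we also have $\|h(S/\sqrt m)-S^2/m\|_{\rm HS}=O(\rho^2\sqrt m)$. With (T3), these estimates yield
$$\|B-\nu(P+\Delta)^\ell\|_2=O\big(\sqrt c/\rho+\rho^2+\rho^{-2}m^{-1/2}\big)\sqrt m .$$

The entrywise square of $P+\Delta$ is $\Gamma$, and $\|\nu(P+\Delta)^\ell\|_2=O(\sqrt m)$. Choose first $\rho$ small, then $c$ small, and then $d$ large. Cauchy–Schwarz gives $\|M-\nu\Gamma^\ell\|_1\le\beta$.

*Proof for $\mathcal O_{\rm bip}$.* Let $C_W(x,y)=\int W(x,z)W(y,z)\,dz$. All pointwise powers of $C_W$ are admissible. By the functional monotone class theorem, so is every bounded Borel function of $C_W(x,y)$ and of $\mathcal C$-measurable functions of $x$ and of $y$.

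Let $\tau(x)$ be the type whose normalized degree is closest to $T_W1(x)$. This function is $\mathcal C$-measurable. By (T1), it is the type of $\ell(x)$ outside a set of measure $O(c)$. The kernel
$$S_W(x,y)=2\big(W(x,y)-\bar A(\tau(x),\tau(y))\big)$$
therefore satisfies $|S_W|\le2$ and $\|S_W-S^\ell\|_1=O(c)$. With $\theta=m/\nu$, define
$$R(x,y)=\nu\,\mathbf 1\big[\langle S_W(x,\cdot),S_W(y,\cdot)\rangle\ge\theta/2\big].$$
The inner product is $4C_W(x,y)$ plus a finite sum of products of $\mathcal C$-measurable functions. Hence $R$ is admissible. So is its restriction $M$ to $Z\times Z$, where $Z=\{T_R1\le2s+2\}$.

Call $x$ *clean* if $\|S_W(x,\cdot)-S^\ell(x,\cdot)\|_1\le\theta/20$. The other points have measure $O(c)$. By (T3), $R=\nu\Gamma^\ell$ on pairs of clean points.

For arbitrary $x$ and clean $y$, the condition $R(x,y)\ne0$ implies $\langle S_W(x,\cdot),S^\ell(y,\cdot)\rangle\ge2\theta/5$. On the other hand,
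$$\sum_{v\in V}\langle S_W(x,\cdot),S(v,\ell(\cdot))\rangle^2\le4\|S\|_{\rm op}^2/\nu=O(1).$$
For each $x$, these points $y$ thus lie in $O(1)$ fibers. The integral of $R$ over pairs with exactly one clean point is consequently $O(c)$.

The row sums of $\Gamma$ are $2s+1$, so the clean points outside $Z$ have measure $O(c)$. The kernels $M$ and $\nu\Gamma^\ell$ agree on pairs of clean points of $Z$. Both are symmetric and nonnegative, with row integrals at most $2s+2$. Their $L^1$ distance is therefore $O(c)$. ∎

**Lemma B.5 (Rigidity).** *There is an absolute $c>0$ such that, for large $d$, any two $c$-alignments $\ell,\ell'$ of a graphon satisfy $\int|\mathbf 1_\ell-E\mathbf 1_{\ell'}|_1\le\lambda/8$.*

*Proof.* Apply Lemma B.4 with a small $\beta$ and with $c\le\beta$. The matrix
$$X(u,v)=\nu\,\langle\mathbf 1_{\ell=u},E\mathbf 1_{\ell'=v}\rangle$$
is doubly stochastic. Since $T_M$ is self-adjoint and commutes with $E$, both $\Gamma X$ and $X\Gamma$ are within $\beta\nu$ in $|\cdot|_1$ of the matrix with entries $\nu\langle T_M\mathbf 1_{\ell=u},E\mathbf 1_{\ell'=v}\rangle$. Hence $|\Gamma X-X\Gamma|_1\le2\beta\nu$.

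The degree function of $W$ is $\mathcal C$-measurable and is within $c$ in $L^1$ of those of $A^\ell$ and $A^{\ell'}$. Therefore
$$\sum_{u,v}X(u,v)\,|\deg u-\deg v|\le2c\nu^2 .$$
By (T1), the entries between different types have total mass $O(c\nu)$. Delete them, and let $X_0,\dots,X_{2s}$ be the remaining blocks on the layers. The commutator with $\Gamma$ still has norm $O(\beta\nu)$.

By (T3), the off-diagonal blocks of this commutator show that $X_1,\dots,X_{2s}$ agree up to $O(\beta\nu)$ in $|\cdot|_1$. They also show that $X_0(g_j\cdot,g_j\cdot)$ agrees with $X_{2s+1-j}$ to the same accuracy. As $g_1=I$, all blocks are close to $X_0$, and $X_0$ is nearly invariant under every $g_j$.

By (1), the off-diagonal part of $X_0$ is within $O(\beta\nu)$ of a constant. It vanishes between the two parts of layer $0$, which account for a constant fraction of all pairs. Its total mass is thus $O(\beta\nu)$, and so $\operatorname{tr}X\ge(1-O(\beta))\nu$. The integral in the statement equals $2(1-\operatorname{tr}X/\nu)$, which is at most $\lambda/8$ for small $\beta$. ∎

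The error in Lemma B.5 could accumulate along a chain with many jumps. We remove it by error correction. Fix $c\le\lambda^2/256$ as in that lemma, and put $c_1=c/14$.

A *labeling* is a measurable map $\pi:\Omega\to\mathbb R_{\ge0}^V$ with $|\pi(x)|_1\le1$. We use the norm $\|\pi\|=\int|\pi|_1$. Let $\phi$ be zero up to $1-\lambda/2$, one from $1-\lambda/4$ onward, and linear in between. Define *scores* and an update rule by
$$a_v(x)=\int(2W(x,y)-1)\sum_u(2A(v,u)-1)\,\pi_u(y)\,dy,\qquad\Lambda_W(\pi)_v=\phi(a_v).$$
The *defect* of $\pi$ is
$$\sum_u\Big|\int\pi_u-\frac1\nu\Big|+\sum_{u,v}\iint\pi_u(x)\pi_v(y)\,|W(x,y)-A(u,v)|\,dx\,dy .$$

A *decoding* of $W$ is a labeling $\pi=\Lambda_W(\pi)$ that has defect at most $c_1$ and at most one nonzero coordinate at each point. Its *output* is the matrix
$$\operatorname{Out}(W)=\big(\langle\pi_u,T_W\pi_v\rangle\big)_{u,v\in V}.$$
Since $A$ is a $0/1$ matrix, the output and the masses $\int\pi_u$ determine the defect.

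**Lemma B.6.** *A graphon has at most one decoding. If $W$ and $W'$ have decodings, and that of $W$ has defect at most $c_1/2$, then*
$$d_{\mathcal O}(W,W')\ge\frac\lambda{100}\min\Big\{\frac{c_1}2,\ |\operatorname{Out}(W)-\operatorname{Out}(W')|_1\Big\}.$$

*Proof.* **Contraction.** Let $\ell$ be a $c$-alignment of $W$, and let $\mathfrak B_\ell$ be the set of labelings within $\lambda/8$ of $\mathbf 1_\ell$. Replacing $\pi$ by $\pi'$ changes every score by at most $\|\pi-\pi'\|$. At $\mathbf 1_\ell$, property (T2) gives $a_v+a_{v'}\le2-2\lambda$ for $v\ne v'$. On $\mathfrak B_\ell$, the update therefore has at most one nonzero coordinate at each point.

Suppose that the row of $W$ at $x$ is within $\lambda/16$ in $L^1$ of that of $A^\ell$. Then $a_{\ell(x)}(x)\ge1-\lambda/4$ throughout $\mathfrak B_\ell$, and the update at $x$ is $\mathbf 1_\ell(x)$. The other points have measure at most $16c/\lambda$.

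It follows that $\Lambda_W$ maps $\mathfrak B_\ell$ into itself, with Lipschitz constant at most $(16c/\lambda)(8/\lambda)\le1/2$. It has a unique fixed point there.

If $\ell'$ is another $c$-alignment, Lemma B.5 places $E\mathbf 1_{\ell'}$ in both $\mathfrak B_\ell$ and $\mathfrak B_{\ell'}$. Iterating from this labeling shows that the two fixed points coincide. All iterates are $\mathcal C$-measurable because $W$ is admissible, so the fixed point is $\mathcal C$-measurable too.

**Decodings.** Let $\pi$ be a decoding. Assign to each point its nonzero coordinate, or any label if there is none. This changes $\pi$ by at most $c_1$. Relabeling a further set of measure at most $c_1$ makes all fibers equal in measure. The resulting map $\ell$ satisfies
$$\|\pi-\mathbf 1_\ell\|\le3c_1,\qquad\|W-A^\ell\|_1\le7c_1=c/2 .$$
Hence $\pi$ is the fixed point above. In particular, it is unique and $\mathcal C$-measurable.

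**Jumps.** Lemma B.3 now carries a decoding across any jump. It preserves the fixed-point equation, the defect and the output exactly.

**Edits.** Let $W$ have decoding $\pi$, and suppose that $\|W-W''\|_1=\theta\le c/2$. The map $\ell$ above is a $c$-alignment of both graphons. The scores at $x$ change by at most $2\int|W-W''|(x,y)\,dy$, so
$$\|\Lambda_W(\pi)-\Lambda_{W''}(\pi)\|\le16\theta/\lambda .$$
By contraction, the fixed point $\pi''$ for $W''$ satisfies $\|\pi-\pi''\|\le32\theta/\lambda$. The defect and the output each change by at most $3\|\pi-\pi''\|+\theta\le100\theta/\lambda$.

Along any chain from $W$ of total cost below $\lambda c_1/200$, the defect therefore stays at most $c_1$. Every graphon in the chain has a decoding, and the output changes by at most $100/\lambda$ times the cost. This proves the bound. ∎

*Proof of Theorem 4.4.* Since $d_{\mathcal F}\ge d_{\mathcal O}$, it suffices to treat $\mathcal O$. Let $k$ be a large absolute constant, and choose $d$ with $k\le n/\nu\le3k$. Divide the $n$ nodes into cells indexed by $V$, with sizes differing by at most one. Join distinct nodes according to $A$. Between every two distinct cells, select one node pair to be set by $x$. This gives $N=\binom\nu2=\Omega(n^2)$ pairs.

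Each row of $G_x$ differs from the blown-up template in at most $\nu\le n/k$ positions. Consider the labeling of points by their cells. A point's own cell has score at least $1-2/k$. By (T2), all other scores are at most $1-2\lambda+O(1/k)$. The defect is at most $2/k$. For large $k$, this labeling is therefore a decoding with defect at most $c_1/2$.

Finally, $|\operatorname{Out}(G_x)-\operatorname{Out}(G_y)|_1=2|x-y|_1/n^2\le1/k^2$. Lemma B.6 gives $d_{\mathcal O}(G_x,G_y)\ge\lambda|x-y|_1/(50n^2)$. ∎

### B.3 Privacy and the dichotomy

*Proof of Proposition 4.5.* Take the graphs of Theorem 4.4, and put $\kappa=2(1-\delta)/(1+e^\epsilon)$. Applying the DP inequality to an event and to its complement shows that the outputs on neighboring graphs have total variation distance at most $1-\kappa$.

Let $X$ be uniform in $\{0,1\}^N$, let $O=\mathcal M(G_X)$, and let $p(x\mid O)$ be the posterior. Given $O$ and all other bits, any guess of $X_i$ errs with probability at least $\kappa/2$. Binary entropy is at least twice the smaller probability, so the chain rule gives $H(X\mid O)\ge\kappa N$ bits.

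The variable $-\log_2p(X\mid O)$ exceeds $N+t$ with probability at most $2^{-t}$. Its expected excess over $N$ is thus at most $2$. With $q=2^{-\kappa N/4}$, we obtain
$$\Pr[p(X\mid O)\le q^2]\ge\kappa/2-2/N .\tag{3}$$

Choose $\gamma=\gamma(\kappa)>0$ so that Hamming balls of radius $\gamma N$ have at most $2^{\kappa N/5}$ points, and let $r=c_0^2\gamma$. Form a set $\mathcal S\subseteq\{0,1\}^N$ by including each point independently with probability $q$. The function
$$f_{\mathcal S}(W)=\min\Big\{r,\ \inf_{x\in\mathcal S}d_{\mathcal F}(W,G_x)\Big\}$$
is a task. By Theorem 4.4, $f_{\mathcal S}(G_X)<r$ with probability at most $q\,2^{\kappa N/5}=o(1)$ over $\mathcal S$ and $X$.

Let $\alpha>\operatorname{err}_{\mathcal F}(\mathcal M)$. For each $\mathcal S$, choose a readout $\psi_{\mathcal S}$ for $f_{\mathcal S}$ with error at most $\alpha$, clipped to $[0,r]$. Put $w_{\mathcal S}(O)=q^{-1}\sum_{x\in\mathcal S}p(x\mid O)$. For fixed $\mathcal S$,
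$$\mathbb E[\psi_{\mathcal S}w_{\mathcal S}]\le\frac{\alpha|\mathcal S|}{q2^N},\qquad\mathbb E[r-\psi_{\mathcal S}]\le\alpha+r\Pr[f_{\mathcal S}(G_X)<r].$$
The two integrands sum to at least $r\min\{w_{\mathcal S},1\}$. Averaging over $\mathcal S$ gives
$$r\,\mathbb E\min\{w_{\mathcal S},1\}\le2\alpha+o(1).\tag{4}$$

Now fix $O$, and keep only the terms of $w_{\mathcal S}$ with $p(x\mid O)\le q^2$. Over $\mathcal S$, their sum has variance at most $q$ and mean
$$\mu(O)=\sum_{x:\ p(x\mid O)\le q^2}p(x\mid O)\le1 .$$
Hence $\mathbb E_{\mathcal S}\min\{w_{\mathcal S},1\}\ge\mu(O)-\sqrt q$. By (3) and (4), $2\alpha\ge r\kappa/2-o(1)$. The $o(1)$ term does not depend on $\mathcal M$ or $\alpha$, so $\operatorname{err}_{\mathcal F}(\mathcal M)\ge r\kappa/5$ for large $n$. ∎

*Proof of Theorem 4.6.* Theorem 4.1 gives $1\Rightarrow2$, and Proposition 4.2 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate, and Proposition 4.5 gives $4\Rightarrow5$.

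For $5\Rightarrow1$, suppose that the blocks have unbounded size. By Fact A.4 and closure under minors, $\mathcal F$ contains a single edge together with all cycles or all graphs $K_{2,t}$. Closure under gluing then gives $\mathcal O_{\rm cyc}\subseteq\mathcal F$ or $\mathcal O_{\rm bip}\subseteq\mathcal F$. ∎
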